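# Long Random Warping Series Give a Kernel of Rank One Plus a Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Warping Series (RWS) represent a time series by its Dynamic Time Warping (DTW) distances to random series, and the resulting kernel was proposed as a cure for diagonal dominance. A longer random series can follow a signal more closely, so one might expect it to give a finer kernel. We show that the opposite happens. Let a smooth signal $x$ be sampled $L$ times, and let the random series have $D$ independent entries with Gaussian density $p$, where $1\ll D\ll\sqrt L$. We prove that the DTW distance is asymptotic to $\kappa\frac LD\big(\int\sqrt{|x'|/p(x)}\,dt\big)^2$ for a universal constant $\kappa$, and we identify the limit of the optimal alignment. The kernel thus collapses to rank one, retaining a single number that ignores temporal order. We then prove that the remainder is diagonally dominant: for signals drawn from any diffuse distribution, its normalized Gram matrix tends to the identity.

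## 1 Introduction

Kernel methods for time series must be positive definite and must tolerate changes of speed. Global alignment kernels achieve both by summing over all alignments (Cuturi et al., 2007), but their Gram matrices are often close to diagonal. Wu et al. (2018a) proposed Random Warping Series (RWS) instead. Each feature is the DTW distance from the input to a random series of length $D$, and the kernel is the expected product of two features. They argued that using only the optimal alignment removes diagonal dominance. The construction has counterparts for general distances (Wu et al., 2018b) and for strings (Wu et al., 2019).

The existing analysis follows Rahimi and Recht (2007) and bounds the number of features needed to approximate the kernel. It does not say what the kernel is. Wu et al. (2018b) note that the lack of an analytic form makes the spectrum of such kernels hard to study. The role of $D$ is especially unclear. Long, carefully designed DTW queries determine a binary series exactly (Hu et al., 2022), yet in the experiments of Wu et al. (2018a) long random series rarely improve on short ones. *What does a long random series measure?*

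Two classical problems are close to this question. In random quantization, a signal is rounded to the nearest of $D$ random values, with squared error of order $D^{-2}$ (Zador, 1982; Graf and Luschgy, 2000). DTW must use the values in the order they were drawn. This brings in longest increasing subsequences (Hammersley, 1972), for which Deuschel and Zeitouni (1995) found a variational limit under non-uniform densities. Neither theory covers the DTW cost, but our first theorem borrows from both.

In this paper we answer the question for densely sampled smooth signals. Theorem 1 gives the limit of the features and of the optimal alignments when $1\ll D\ll\sqrt L$, and Proposition 1 shows that $\sqrt L$ is the true threshold for this limit. The limiting kernel has rank one. A linear classifier could still exploit what remains after the rank-one part is removed, however small it is. Theorem 2 shows that this remainder, rescaled to unit diagonal, is asymptotically diagonal. El Karoui (2010) found a related degeneration for kernels on high-dimensional vectors. Here the data distribution is fixed and may be one-dimensional, and the degeneration comes from the random series alone. To our knowledge, these are the first asymptotic descriptions of the RWS kernel and its spectrum.

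## 2 DTW and Random Warping Series

We first recall the kernel and then introduce a continuous version of its features.

**Alignments and the RWS Kernel.** A *signal* is a non-constant function $x\in C^1[0,1]$, observed through the *samples* $x_i=x(i/L)$, $1\le i\le L$. The random series $\omega=(\omega_1,\dots,\omega_D)$ has independent $N(0,\sigma^2)$ *entries* with density $p$. An *alignment* is a path of cells $(i,j)$ from $(1,1)$ to $(L,D)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. The cell $(i,j)$ *matches* $x_i$ to $\omega_j$ and costs $(x_i-\omega_j)^2$. The feature $\phi_\omega(x)$ is the least total cost of an alignment, with no window constraint.

Let $\mu(x)$ and $s(x)$ be the mean and standard deviation of $\phi_\omega(x)$, and let $\rho(x,y)$ be the correlation of $\phi_\omega(x)$ and $\phi_\omega(y)$. The RWS kernel at length $D$ is
$$
k(x,y)=E[\phi_\omega(x)\phi_\omega(y)]=\mu(x)\mu(y)+s(x)s(y)\rho(x,y).\tag{1}
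$$

**Ordered Quantization.** For an interval $I$ and an ordered list $v$ of real numbers, define
$$
Q(x,I;v)=\inf_f\int_I(x-f)^2 .
$$
Here $f$ ranges over the *admissible* step functions, those whose successive values form a subsequence of $v$. Entries may be skipped for free in $Q$, whereas DTW pays for every entry.

**Conventions.** Except in Proposition 1, limits are taken along any sequence with
$$
D\to\infty,\qquad D^2/L\to0.\tag{2}
$$
An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $D$, or of the size parameter at hand. Constants $c,C>0$ may depend on $x$ and $\sigma$. We write
$$
B=\max|x|,\qquad \Lambda=\max|x'|,\qquad p_0=\min_{|v|\le B+1}p(v),\qquad W_j=(|\omega_j|+B+1)^2 .
$$
Every cell $(i,j)$ costs at most $W_j$. W.o.p., $\sum_jW_j\le CD$ and $\max_jW_j\le\sqrt D$.

## 3 Time-Series Kernels via Alignments to Long Random Series

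We begin with an informal calculation. Suppose a stretch of duration $\tau$ receives $m$ entries. About $n^2=m\,p(x)|x'|\tau$ of them fall in its range, and of order $n$ of those can be used monotonically. The stretch then has quantization error of order $\tau(|x'|\tau/n)^2=\tau^2|x'|/(m\,p(x))$. The total is smallest when $m$ is proportional to $\tau\sqrt{|x'|/p(x)}$.

### 3.1 Convergence of the Features

**Definition 1.** For a signal $x$ and an interval $I$, let
$$
Z_I(x)=\int_I\sqrt{\frac{|x'(t)|}{p(x(t))}}\,dt,\qquad Z(x)=Z_{[0,1]}(x),\qquad u_x(t)=\frac{Z_{[0,t]}(x)}{Z(x)} .
$$
The *canonical curve* $\gamma_x:[0,1]\to\mathbb R$ is defined by $\gamma_x(u_x(t))=x(t)$.

The curve is well defined and continuous, because $u_x$ is a continuous surjection of $[0,1]$ and $x$ is constant on its level sets.

**Theorem 1.** *There is a universal constant $\kappa\in[1/48,1/12]$ such that, for every signal $x$ and every $\epsilon>0$, the following hold w.o.p. under (2).*

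*(a) $\big|\frac DL\phi_\omega(x)-\kappa Z(x)^2\big|\le\epsilon$.*

*(b) Every cell $(i,j)$ of every optimal alignment has $|j/D-u_x(i/L)|\le\epsilon$.*

*(c) If an optimal alignment matches $\omega_j$ to two or more samples, then $|\omega_j-\gamma_x(j/D)|\le\epsilon$.*

*The convergence in (a) also holds in mean square.*

*Proof.* Write $\phi=\phi_\omega(x)$, $Z=Z(x)$ and $Q=Q(x,[0,1];\omega)$. Lemma 3 (Appendix 5.2) shows that for every interval $I$ and every $\epsilon>0$, w.o.p. as $m\to\infty$,
$$
\big|m\,Q(x,I;\omega_1,\dots,\omega_m)-\kappa Z_I(x)^2\big|\le\epsilon.\tag{3}
$$

(a) Let $(i,j)$ lie on an optimal alignment and put $t=i/L$. For each sample $i'$ choose one entry matched to it, choosing $\omega_j$ when $i'=i$. Let $f$ equal that entry on $((i'-1)/L,i'/L]$. The triangle inequality for $\|x-f\|_2$ gives
$$
Q\le Q(x,[0,t];\omega_1,\dots,\omega_j)+Q(x,[t,1];\omega_j,\dots,\omega_D)\le\big(\sqrt{\phi/L}+\Lambda/L\big)^2.\tag{4}
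$$

Conversely, let a minimizer for $Q$ use $\omega_j$ on $[t_{j-1},t_j]$, where $0=t_0\le\dots\le t_D=1$. Put $i_j=\max(1,\lceil Lt_j\rceil)$ and match $\omega_j$ to the samples $i_{j-1},\dots,i_j$. This is an alignment. Apart from the first and last, each of these samples $i$ has $((i-1)/L,i/L]\subset[t_{j-1},t_j]$. Hence
$$
\phi\le L\big(\sqrt Q+\Lambda/L\big)^2+2\sum_jW_j.\tag{5}
$$
Since $D=o(L/D)$, (3)–(5) prove (a). Also $\phi\le2L\sum_jW_j$ always, so $D\phi/L$ has a fourth moment polynomial in $D$. The exceptional event is therefore negligible in mean square.

(b) Fix $\delta>0$ and apply (3) to finite grids of prefixes and suffixes of $[0,1]$ and of $\omega$. The value of $Q$ increases with the interval and decreases when entries are added. So w.o.p., simultaneously for all $\alpha=u_x(t)$ and $u=j/D$, the middle term of (4) is at least
$$
\frac{\kappa Z^2}{D}\left[\frac{(\alpha-\delta)_+^2}{u+\delta}+\frac{(1-\alpha-\delta)_+^2}{1-u+\delta}-\delta\right].
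$$
For $0<w<1$ we have
$$
\frac{a^2}w+\frac{b^2}{1-w}=(a+b)^2+\frac{(a-(a+b)w)^2}{w(1-w)}.
$$
Taking $w=(u+\delta)/(1+2\delta)$ shows that the bracket is at least $1+4(\alpha-u)^2-C\delta$. By (4) and (a), it is at most $1+\delta$ w.o.p. A small $\delta$ gives (b).

(c) Let $z_1,z_2,\dots$ be the cells of an optimal alignment and let $\mathbf e=(1,0)$. If $\omega_j$ is matched twice, two of its cells satisfy $z_a=z_{a-1}+\mathbf e$. Let $z_b$ be a cheapest cell, so that it costs at most $\phi/L$. We move the step $\mathbf e$ next to $z_b$, obtaining the alignment
$$
\begin{aligned}
&\dots,z_{a-2},\ z_a-\mathbf e,\dots,z_b-\mathbf e,\ z_b,\ z_{b+1},\dots&&\text{if }b\ge a,\\
&\dots,z_b,\ z_b+\mathbf e,\dots,z_{a-1}+\mathbf e,\ z_{a+1},\dots&&\text{if }b<a.
\end{aligned}
$$
This deletes one of $z_{a-1},z_a$, adds a copy of $z_b$, and shifts at most $2L$ cells by one sample. Shifting a cell of cost $r^2$ adds at most $2|r|\Lambda/L+\Lambda^2/L^2$. By optimality and Cauchy–Schwarz, the deleted cell $(i,j)$ satisfies
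$$
(x_i-\omega_j)^2\le\phi/L+2\Lambda\sqrt{2\phi/L}+2\Lambda^2/L .
$$
The right side tends to zero by (a). Since $x_i=\gamma_x(u_x(i/L))$, part (b) and the uniform continuity of $\gamma_x$ give (c). ∎

Theorem 1 gives the kernel an explicit form:
$$
k(x,y)=(1+o(1))\,\frac{\kappa^2L^2}{D^2}\,Z(x)^2Z(y)^2 .
$$
In particular $k(x,y)/\sqrt{k(x,x)k(y,y)}\to1$ for all signals $x,y$. The surviving statistic $Z$ is unchanged when pieces of a signal are reordered or reversed. Beyond the threshold $\sqrt L$, the features converge to an even cruder statistic.

**Proposition 1.** *If $L\to\infty$ and $D^2/L\to\infty$, then $\phi_\omega(x)/D\to\sigma^2+\min_tx(t)^2$ in probability.*

*Proof.* In an optimal alignment choose a sample $y_j$ matched to each $\omega_j$. The sequence $(y_j)$ has total variation at most $\Lambda$. Summation by parts gives
$$
\Big|\sum_j\omega_jy_j\Big|\le(B+\Lambda)\max_r\Big|\sum_{j\le r}\omega_j\Big|,
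$$
which is $o(D)$ in probability. Expanding $\phi_\omega(x)\ge\sum_j(\omega_j-y_j)^2$ proves the lower bound.

For the upper bound let $t^*$ minimize $|x|$. In the construction behind (5), use the first $\lceil\sqrt L\rceil$ entries on $[0,t^*]$ and the last $\lceil\sqrt L\rceil$ on $[t^*,1]$. By (3), their cells cost $O(\sqrt L)=o(D)$. Each other entry is matched only to one sample next to $t^*$, for a total of $(\sigma^2+x(t^*)^2+o(1))D$. ∎

### 3.2 Diagonal Dominance of the Remainder

We turn to the second term of (1). Some assumption on the data is needed, since $\rho(x,x)=1$.

**Definition 2.** A random signal $X$ is *diffuse* if $P[\gamma_X(u)=v]=0$ for all $u\in[0,1]$ and $v\in\mathbb R$.

The condition is mild. Any random real-analytic signal becomes diffuse after adding an independent offset with no atoms, however small (Lemma 5, Appendix 5.4).

**Theorem 2.** *Let $X$ be diffuse and independent of $\omega$, and define*
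$$
\lambda_D=\sup_H\;E_X\Big[\operatorname{Corr}_\omega\big(H(\omega),\phi_\omega(X)\big)^2\Big],
$$
*where $H$ ranges over functions of $\omega$ with finite positive variance. Then $\lambda_D\to0$ under (2). In particular, $E[\rho(X,X')^2]\to0$ for an independent copy $X'$.*

*Proof.* Fix $\epsilon>0$ with $2\epsilon\max p\le1/2$. For a signal $x$, let $U_j(x)$ be the interval of radius $\epsilon$ around $\gamma_x(j/D)$. These intervals form a tube around the canonical curve. Put $Y_j=\omega_j$ if $\omega_j\in U_j(x)$, and $Y_j=*$ otherwise. Let $\mathcal G_x=\sigma(Y_1,\dots,Y_D)$.

*The tube explains almost all the variance.* Write $\phi=\phi_\omega(x)$. Given $\mathcal G_x$, the entries outside the tube are independent. The Efron–Stein inequality (Steele, 1986) gives
$$
E\operatorname{Var}(\phi\mid\mathcal G_x)\le\sum_jE\big[(\phi^{(j)}-\phi)_+^2\,\mathbf 1\{\omega_j\notin U_j(x)\}\big].
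$$
Here $\phi^{(j)}$ is computed with $\omega_j$ replaced by an independent $\omega_j'$ conditioned to lie outside $U_j(x)$.

Keeping an old optimal alignment shows that $\phi^{(j)}-\phi\le n_j(|\omega'_j|+B)^2$, where $n_j\le L$ is the number of samples matched to $\omega_j$. By Theorem 1(c), w.o.p. $n_j=1$ for all entries outside the tube. The sum is therefore $O(D+L^2D^{-4})$, which is $o(L^2/D^3)$ by (2).

Lemma 4 (Appendix 5.3) shows that $\operatorname{Var}\phi\ge cL^2/D^3$. Hence, for every signal,
$$
\delta_D(x):=\frac{E\operatorname{Var}(\phi\mid\mathcal G_x)}{\operatorname{Var}\phi}\longrightarrow0,\qquad 0\le\delta_D(x)\le1.\tag{6}
$$

*A random tube explains little of any fixed function.* This step adapts the small-clue inequality of Galicza and Pete (2020, Theorem 1.2) from random sets of coordinates to random windows of values. Normalize $EH=0$ and $EH^2=1$. Write $H=\sum_jH_j$, where $H_j$ are the martingale differences for $\omega_1,\dots,\omega_D$.

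If $h(\omega_j)$ has mean zero and $U=U_j(x)$, Cauchy–Schwarz gives
$$
E\big[E[h\mid Y_j]^2\big]=\int_Uh^2p+\frac{(\int_Uhp)^2}{1-\int_Up}\le2\int_Uh^2p .
$$
The variables $E[H_j\mid\mathcal G_x]$ are martingale differences for $Y_1,\dots,Y_D$, so they are orthogonal. Jensen's inequality and the last display, applied with $\omega_1,\dots,\omega_{j-1}$ fixed, yield
$$
\|E[H\mid\mathcal G_x]\|_2^2\le\sum_j\|E[H_j\mid\omega_1,\dots,\omega_{j-1},Y_j]\|_2^2\le2\sum_jE\big[H_j^2\,\mathbf 1\{\omega_j\in U_j(x)\}\big].
$$
Averaging over $x=X$ gives
$$
E_X\|E[H\mid\mathcal G_X]\|_2^2\le2\beta(\epsilon),\qquad\beta(\epsilon):=\sup_{u,v}P\big[|\gamma_X(u)-v|\le\epsilon\big].\tag{7}
$$

*Conclusion.* Split $\phi$ into $E[\phi\mid\mathcal G_x]$ and the rest. This gives
$$
|\operatorname{Corr}(H,\phi)|\le\|E[H\mid\mathcal G_x]\|_2+\sqrt{\delta_D(x)}.
$$
By (7), $\lambda_D\le4\beta(\epsilon)+2E\delta_D(X)$. The last term tends to zero by (6) and dominated convergence.

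It remains to show that $\beta(\epsilon)\to0$ as $\epsilon\to0$. Otherwise there are $\epsilon_r\to0$ and $(u_r,v_r)$ such that each event $|\gamma_X(u_r)-v_r|\le\epsilon_r$ has probability at least some $\beta_0>0$. The $v_r$ are bounded because $\max|X|$ is finite, so we may assume $(u_r,v_r)\to(u,v)$. With probability at least $\beta_0$, infinitely many of these events occur, and then $\gamma_X(u)=v$. This contradicts diffuseness.

The last assertion of the theorem follows by conditioning on $X'$ and taking $H=\phi_\omega(X')$. ∎

For any fixed number $N$ of independent diffuse signals, Theorem 2 shows that the Gram matrix is
$$
\boldsymbol\mu\boldsymbol\mu^{\top}+S\,(I_N+o_P(1))\,S,\qquad \boldsymbol\mu=(\mu(X_a))_{a\le N},\quad S=\operatorname{diag}(s(X_a))_{a\le N}.
$$
Diagonal dominance is thus present, hidden beneath a term of rank one. Drawing more random features cannot help, because the statement concerns the exact kernel.

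The theorem also limits what the kernel can express. The number $\lambda_D$ is the top eigenvalue of the integral operator of $\rho$, whose trace is one. A function of norm at most one in the reproducing kernel Hilbert space of $k$ has the form $f(x)=E[H\phi_\omega(x)]$ with $EH^2\le1$. Therefore
$$
E_X\left[\left(\frac{f(X)-E[H]\,\mu(X)}{s(X)}\right)^2\right]\le\lambda_D\to0 .
$$
Even on the scale $s$ of the fluctuations, the whole unit ball is asymptotically made of multiples of $\mu$.

These results are consistent with the experiments of Wu et al. (2018a), who draw $D$ uniformly from $\{1,\dots,D_{\max}\}$. Suppose $D_{\max}=o(\sqrt L)$. Before averaging, length one contributes order $L^2$ to $k(x,x)$, and a large length $D$ contributes order $L^2/D^2$. Lengths above a large constant $D_0$ therefore carry only a fraction $O(1/D_0)$ of the total. Their kernel is carried by its short random series.

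## 4 Conclusions and Future Work

On smooth signals, long random series turn the RWS kernel into an explicit rank-one kernel plus an asymptotically diagonal one. Our results are asymptotic, and we report no experiments. Open directions include i) the value of $\kappa$ and a rate for $\lambda_D$, ii) the crossover $D\asymp\sqrt L$, and iii) noisy signals and other ground costs.

## 5 Appendix

### 5.1 Proofs of Lemmas 1 and 2

**Lemma 1 (Locality).** *Let $x$ be $\Lambda$-Lipschitz on $I$ and suppose $Q(x,I;v)<q$. Then $Q(x,I;v)$ is unchanged by deleting all entries whose distance from $x(I)$ exceeds*
$$
e(q)=\max\{(8\Lambda q)^{1/3},(8q/|I|)^{1/2}\}.
$$

*Proof.* Since $Q$ is an infimum over finite sublists, it suffices to treat a finite list. Let $f$ be optimal. The error $|x-f|$ has equal one-sided limits at each breakpoint, since otherwise moving the breakpoint would lower the cost. So the error is $\Lambda$-Lipschitz on all of $I$. If it equals $e$ somewhere, it is at least $e/2$ on an interval of length $\min\{e/(2\Lambda),|I|/2\}$. Thus $q>\min\{e^3/(8\Lambda),e^2|I|/8\}$, which gives $e<e(q)$. ∎

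Consider a Poisson process of unit intensity in the plane. Call the coordinates of a point its *stamp* and its *value*. For intervals $I,J$, let $T(I,J)=Q(\mathrm{id},I;v)$, where $v$ lists the values of the points with stamps in $J$, ordered by stamp. Put $T_n=T([0,n],[0,n])$ for real $n>0$.

Multiplying values by $a$ and stamps by $1/a$ preserves the process and multiplies costs by $a^3$. Hence
$$
T(I,J)\overset{d}{=}\frac{|I|^2}{|J|}\cdot\frac{T_n}n,\qquad n=\sqrt{|I||J|}.\tag{8}
$$

**Lemma 2 (The constant).** *Let $\kappa=\inf_{\ell\ge1}ET_\ell/\ell$. For every $\epsilon>0$, w.o.p. $|T_n/n-\kappa|\le\epsilon$. Moreover, $1/48\le\kappa\le1/12$.*

*Proof.* We use the subadditivity argument of Hammersley (1972) and a block argument in the style of Grimmett and Kesten (1984).

*Upper tail.* We have $T_\ell\le\ell(\ell+d)^2$, where the distance $d$ from $0$ to the nearest available value is exponential with rate $2\ell$. So each moment of $T_\ell$ is bounded for $\ell$ in compact subsets of $(0,\infty)$. Choose $\ell$ with $ET_\ell\le(\kappa+\epsilon/2)\ell$. Concatenating step functions along diagonal squares bounds $T_n$ by a sum of $\lfloor n/\ell\rfloor-1$ independent copies of $T_\ell$ and one copy of some $T_{\ell'}$, $\ell\le\ell'\le2\ell$. The $2r$-th central moment of this sum is $O(n^r)$ for every $r$, and Markov's inequality applies.

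*The bound $\kappa\ge1/48$.* By the upper tail and Lemma 1, w.o.p. only values within $O(n^{1/3})$ of $[0,n]$ matter. Take an optimal step function with the fewest pieces. If two successive values satisfy $a\ge b$, the cost is concave in their common breakpoint, so one piece can be removed at no loss. Hence the points used form an increasing chain.

The longest increasing chain in a rectangle of area $(1+o(1))n^2$ has $(2+o(1))n$ points, in probability (Vershik and Kerov, 1977). A piece of length $h$ costs at least $h^3/12$, so $K$ pieces cost at least $n^3/(12K^2)$. With the upper tail, this gives $\kappa\ge1/48$.

*Lower tail.* Fix $\delta\in(0,1)$ and a large $\ell$. Put $M=\lfloor n/\ell\rfloor$ and $I_k=[(k-1)\ell,k\ell]$. Given an admissible step function, let $u_k$ be the stamp it uses at $k\ell$, and put $g_k=\lfloor u_k/(\delta\ell)\rfloor$. On $I_k$ it uses only stamps in
$$
J_k=[g_{k-1}\delta\ell,(g_k+1)\delta\ell],\qquad\text{where }|J_k|\ge\delta\ell\ \text{ and }\ \sum_{k=1}^M|J_k|\le(1+\delta)n .
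$$
The sequence $(g_k)$ is nondecreasing, so it has at most $2^{(M+1)(1+1/\delta)}$ possible values.

For a fixed sequence, call $k$ *bad* if $T(I_k,J_k)<(1-\delta)\kappa\ell^2/|J_k|$. The upper tail, the moment bounds and $ET_n\ge\kappa n$ imply that $T_n/n\to\kappa$ in probability. By (8), each $k$ is therefore bad with probability at most some $\pi(\ell)$, where $\pi(\ell)\to0$ as $\ell\to\infty$.

The threshold for badness is at most $\kappa\ell/\delta$. By Lemma 1, for large $\ell$ the event depends only on points with values within $\ell$ of $I_k$. Indices congruent modulo $3$ are thus independent. The probability that some sequence has at least $\delta M$ bad indices is at most
$$
2^{(M+1)(1+1/\delta)}\,2^M\,\pi(\ell)^{\delta M/3},
$$
which is exponentially small in $n$ once $\ell$ is large. Outside this event, Cauchy–Schwarz over the other indices gives
$$
T_n\ge(1-\delta)\kappa\ell^2\,\frac{((1-\delta)M)^2}{(1+\delta)n}.
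$$
A small $\delta$ proves the lower tail.

*The bound $\kappa\le1/12$.* Fix $a>\sqrt2$. From the origin, repeatedly move to the earliest later point whose value exceeds the current value by at most $a$. The value increments are independent and uniform on $(0,a)$, and the stamp increments have mean $1/a$. The value passes $n$ after $(2/a+o(1))n$ moves, at stamp $(2/a^2+o(1))n<n$. Round each point of $[0,n]$ to the nearest chosen value. Apart from $O(1)$ at the ends, an increment $h$ costs $h^3/12$, which has mean $a^3/48$. Hence $\kappa\le a^2/24$. ∎

### 5.2 Proof of Lemma 3

**Lemma 3 (Ordered quantization).** *For every signal $x$, interval $I\subset[0,1]$ and $\epsilon>0$, the bound (3) holds w.o.p. as $m\to\infty$.*

*Proof.* For two kinds of interval $I$, of length $\tau$, we first find $z^-\le z^+$ such that for every $\epsilon>0$, w.o.p.,
$$
\kappa(z^-)^2-\epsilon\le m\,Q(x,I;\omega_1,\dots,\omega_m)\le\kappa(z^+)^2+\epsilon.\tag{9}
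$$

*Steep intervals.* Suppose $0<\theta_-\le|x'|\le\theta_+$ on $I$, and $0<p_-\le p\le p_+$ on a neighborhood $U$ of $x(I)$. By symmetry assume that $x$ increases. Substituting $v=x(t)$ places $Q$ between $Q'/\theta_+$ and $Q'/\theta_-$, where $Q'=Q(\mathrm{id},x(I);\omega_1,\dots,\omega_m)$.

Give $\omega_1,\omega_2,\dots$ the arrival times of an independent unit Poisson process as stamps. The resulting points form a Poisson process of intensity $p(v)$, and w.o.p. the $m$-th stamp lies in $[(1-\delta)m,(1+\delta)m]$. On values in $U$, sandwich this process between homogeneous processes of intensities $p_-$ and $p_+$. Extend both homogeneous processes independently outside $U$.

Use the smaller process up to stamp $(1-\delta)m$. By (8) and Lemma 2 its cost is $O(1/m)$ w.o.p., so by Lemma 1 it needs only values in $U$. Its cost therefore bounds $Q'$ from above. Then $Q'$ also needs only values in $U$, so the larger process up to stamp $(1+\delta)m$ bounds $Q'$ from below. Since $\theta_-\tau\le|x(I)|\le\theta_+\tau$ and $\delta$ is arbitrary, (8) and Lemma 2 give (9) with
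$$
z^-=\frac{\tau\theta_-}{\sqrt{\theta_+p_+}},\qquad z^+=\frac{\tau\theta_+}{\sqrt{\theta_-p_-}}.
$$

*Flat intervals.* Suppose $|x'|\le\eta$ on $I$. Split $I$ into $K=\lfloor\sqrt{p_0\eta\tau m}\rfloor$ equal parts and put $r=\eta\tau/K$. For each part in turn, scan forward to the first entry within $r$ of the value of $x$ at its left end. Each trial succeeds with probability at least $2rp_0\ge2K/m$. By a Chernoff bound, $m$ entries suffice w.o.p. The cost is at most $4r^2\tau\le5\eta\tau^2/(p_0m)$. So (9) holds with $z^-=0$ and $z^+=\tau\sqrt{5\eta/(\kappa p_0)}$.

*General intervals.* Split $I$ into $M$ equal intervals $I_k$. For large $M$, each is either steep with $\theta_-\ge\eta/2$ or flat with $|x'|\le\eta$. By Riemann approximation, both $\sum_kz_k^\pm$ can be made arbitrarily close to $Z_I(x)$ by taking $\eta$ small and then $M$ large.

For the upper bound, give the $I_k$ consecutive groups of entries with sizes proportional to $z_k^+$. By (9), the total cost is at most $(\kappa(\sum_kz_k^+)^2+\epsilon)/m$ w.o.p.

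For the lower bound, an admissible step function uses an ordered sequence of index ranges on the $I_k$. Round each range outward to a union of blocks of $\lceil\delta m\rceil$ indices, extending $\omega$ if necessary. The rounded lengths $m_k$ sum to at most $(1+3M\delta)m$. There are boundedly many possible rounded ranges, so w.o.p. (9) holds for all of them. By Cauchy–Schwarz, every admissible step function then costs at least
$$
\sum_k\frac{\kappa(z_k^-)^2}{m_k}-\frac\epsilon m\ \ge\ \frac{\kappa(\sum_kz_k^-)^2}{(1+3M\delta)m}-\frac\epsilon m .
$$
A small $\delta$ completes the proof. ∎

### 5.3 Proof of Lemma 4

**Lemma 4 (Variance).** *For every signal $x$ there is $c>0$ such that, under (2), $\operatorname{Var}\phi_\omega(x)\ge cL^2/D^3$ for all large $D$.*

*Proof.* As in variance bounds for first-passage percolation (Newman and Piza, 1995), we sum the effects of single entries. Write $\phi=\phi_\omega(x)$ and $n=\sqrt D$. Call a value *near* if $|v|\le B+1$ and *far* if $|v|>3B+1$. Replacing a far entry by a near value increases the cost of no cell. We will prove the following.

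*Claim.* With probability at least $1/2$, there are at least $cD$ far entries with this property: replacing the entry by any value in a certain near interval of length $c/n$ lowers $\phi$ by at least $cL/n^3$.

Put $\Delta_j=E[\phi\mid\omega_j\text{ far}]-E[\phi\mid\omega_j\text{ near}]\ge0$. The claim gives
$$
\sum_j\Delta_j\ge cD\cdot\frac1n\cdot\frac L{n^3}=\frac{cL}D .
$$
The variables $E[\phi\mid\omega_j]-E\phi$ are projections of $\phi-E\phi$ onto orthogonal subspaces. Hence
$$
\operatorname{Var}\phi\ge\sum_j\operatorname{Var}E[\phi\mid\omega_j]\ge P[\text{far}]\,P[\text{near}]\sum_j\Delta_j^2\ge\frac cD\Big(\sum_j\Delta_j\Big)^2\ge\frac{cL^2}{D^3}.
$$
It remains to prove the claim.

*Blocks.* Choose an interval $I$ on which $|x'|\ge\theta$, where $0<\theta\le1$. Let $\ell\ge1$ be a constant chosen below, and put $b=\lceil\ell L/n\rceil$. Inside $I$ take $M=\lfloor|I|n/(4\ell)\rfloor$ consecutive blocks of $3b$ samples. The middle $b$ samples of a block form its *core*.

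Let $V_k$ be the interval spanned by the sample values of block $k$, enlarged by $\ell/n$ on each side. Its length is at most $C\ell/n$. The intervals $V_k$ and $V_{k'}$ are disjoint when $|k-k'|\ge C_0:=\lceil2+1/\theta\rceil$.

Fix an optimal alignment, and let $J_k$ be the interval of indices matched to block $k$. Call the block *cheap* if

- its cells cost at most $KL/n^3$ in total, and
- $\sum_{j\in J_k}W_j\le Kn$, which implies $|J_k|\le Kn$.

By Theorem 1(a), w.o.p. $\phi\le CL/n^2$. Also $\sum_k\sum_{j\in J_k}W_j\le\sum_jW_j+M\max_jW_j\le Cn^2$ w.o.p. So all but $M/4$ blocks are cheap if $K=C_1\ell$, for a constant $C_1$ independent of $\ell$. We now fix $\ell$ with $\theta^2\ell^2>48C_1$.

*Few cheap blocks are crowded.* Let $0<\eta\le1$. Call block $k$ *crowded* if $J_k$ contains indices $j\ne j'$ with $\omega_j,\omega_{j'}\in V_k$ and
$$
|j-j'|\le\eta n\qquad\text{or}\qquad|\omega_j-\omega_{j'}|\le\eta/n .
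$$
The sequence $g_k=\lfloor\min J_k/n\rfloor$ is nondecreasing, so it has at most $2^{M+n}$ possible values. For a cheap block, $J_k\subset[g_kn,(g_k+K+1)n]$.

In a fixed window of this form, the expected number of pairs as above is at most $C\eta$. Indeed, the first condition allows $C\eta n^2$ pairs, each of probability at most $C/n^2$. The second allows $Cn^2$ pairs, each of probability at most $C\eta/n^2$.

If $M/4$ cheap blocks are crowded, then at least $M/(4C_0)$ of them have pairwise disjoint $V_k$. Their pairs consist of distinct entries, so the probabilities multiply. A union bound over the sequence, the set of blocks and the pairs gives probability at most
$$
2^{2M+n}(C\eta)^{M/(4C_0)}.
$$
Since $n=O(M)$, this tends to zero for a small constant $\eta$. Thus, with probability tending to one, at least $M/2$ blocks are *good*, meaning cheap and not crowded.

*Good cores meet many far entries.* Suppose the core of a good block $k$ is matched to at most $\eta n$ entries. Then at most one of them lies in $V_k$. The samples are monotone with spacing at least $\theta/L$, so at most $\ell L/(2n)+1\le2b/3$ of them lie within $\theta\ell/(4n)$ of that entry. Every cell of every other core sample has error at least $\theta\ell/(4n)$. The block then costs at least $\theta^2\ell^3L/(48n^3)>KL/n^3$, a contradiction.

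So each good core is matched to more than $\eta n$ consecutive entries. W.o.p. every such run of entries contains at least $c\eta n$ far ones. Each run shares at most one index with the earlier runs. The good cores therefore meet at least $cD$ distinct far entries.

*Each of these entries can be improved.* Let a far $\omega_j$ be matched to a sample $x_i$ in the core of a good block $k$. Put $\tau=\eta/(8(\Lambda+1))$ and $r=\lfloor\tau L/n\rfloor\le b$.

Since the block is not crowded, at most one index $j^*\in J_k$ has $|\omega_{j^*}-x_i|\le\eta/(2n)$, and $j^*\ne j$. By symmetry, assume that $j^*<j$ or that there is no such index. The samples $i+1,\dots,i+r$ lie in the block and are matched only to indices at least $j$. All their cells thus have error at least $\eta/(2n)-\Lambda\tau/n\ge\eta/(4n)$.

Replace $\omega_j$ by any $v$ with $|v-x_i|\le\tau/n$. Let $j^+$ be the last index matched to sample $i+r$. Reroute the alignment between $(i,j)$ and $(i+r,j^+)$ through
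$$
(i+1,j),\dots,(i+r,j),\ (i+r,j+1),\dots,(i+r,j^+).
$$
The first $r$ new cells have error at most $(\Lambda+1)\tau/n=\eta/(8n)$. The others cost at most $Kn$ in total. No retained cell becomes more expensive. So $\phi$ drops by at least
$$
r\,\frac{\eta^2}{n^2}\Big(\frac1{16}-\frac1{64}\Big)-Kn\ \ge\ \frac{cL}{n^3},
$$
because $n^4=o(L)$ by (2). This proves the claim. ∎

### 5.4 Proof of Lemma 5

**Lemma 5 (Random offsets).** *Let $Y$ be a random signal that is real-analytic on $[0,1]$, and let $b$ be an independent real random variable with no atoms. Then $Y+b$ is diffuse.*

*Proof.* Fix $Y=y$, $u$ and $v$. It suffices to show that only countably many $b$ satisfy $\gamma_{y+b}(u)=v$. Put $w_b=\sqrt{|y'|/p(y+b)}$.

Suppose first that $y'$ never vanishes. Let $t$ have density proportional to $w_b$, and hence to $w_0e^{by/(2\sigma^2)}$. Then $\gamma_{y+b}(u)-b$ is the $u$-quantile of $y(t)$ if $y$ increases, and the $(1-u)$-quantile if $y$ decreases. The law of $y(t)$ increases stochastically with $b$. So $\gamma_{y+b}(u)$ is strictly increasing in $b$.

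Otherwise, put
$$
G(t,b)=\int_0^tw_b-u\int_0^1w_b,\qquad g(t)=G(t,v-y(t)).
$$
Every solution $b$ equals $v-y(t)$ for some zero $t$ of $g$. The finitely many zeros of $y'$ cut $(0,1)$ into open intervals. The function $g$ is analytic on each, and each has a zero of $y'$ as an endpoint. Near that endpoint,
$$
g'(t)=\sqrt{|y'(t)|/p(v)}-y'(t)\,\partial_bG(t,v-y(t))>0,
$$
because $\partial_bG$ is bounded there and $\sqrt{|y'|}$ dominates $|y'|$. So $g$ is non-constant on each interval and has only countably many zeros. ∎
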